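# An Exact Control Condition for Weak Convergence of Mann Iterations with Finitely Many Bregman Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

We consider the Bregman–Mann iteration for finitely many Bregman relatively nonexpansive mappings with a common fixed point in a reflexive Banach space. The Bregman function is strongly coercive, is bounded, uniformly convex and uniformly smooth on bounded sets, and has a weakly sequentially continuous gradient. Assuming that $\liminf\gamma_n>0$ and that each mapping receives infinite total weight, we determine exactly which orders and parameters guarantee weak convergence for all such families. Every order works for two mappings. For three mappings convergence can fail, even for resolvents in a Hilbert space. As an application, we construct four closed convex subsets of $\ell^2$ with a common point for which an unrestricted product of the metric projections does not converge weakly.

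## 1. Introduction

Throughout, $E$ is a real reflexive Banach space and $C\subset E$ is nonempty, closed and convex. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A strictly convex, Gâteaux differentiable function $g:E\to\mathbb R$ gives rise to the Bregman distance
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle .$$
Let $F(T)$ be the fixed point set of $T:C\to C$. The mapping $T$ is *Bregman relatively nonexpansive* if

1. $F(T)\ne\emptyset$;
2. $D_g(p,Tx)\le D_g(p,x)$ for all $p\in F(T)$ and $x\in C$;
3. $z_n\rightharpoonup z$ and $\|z_n-Tz_n\|\to0$ imply $z\in F(T)$.

Pang, Naraghirad and Wen [1] studied the following form of Mann's iteration [2]:
$$x_{n+1}=\operatorname{proj}^g_C\big(\nabla g^*[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(Tx_n)]\big).\tag{1}$$
Their main result [1, Theorem 12] asserts weak convergence to a fixed point when $\sum\gamma_n(1-\gamma_n)=\infty$. Matsushita and Takahashi [3] had treated $g=\|\cdot\|^2$ with $\liminf\gamma_n(1-\gamma_n)>0$.

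The theorem of [1] needs two provisos. Its proof uses [1, Lemma 3], which requires $\nabla g$ to be weakly sequentially continuous, so we make this assumption explicit. Also, the divergence of $\sum\gamma_n(1-\gamma_n)$ is not sufficient by itself.

**Example 1.** Let $E=C=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and let $g=\frac12\|\cdot\|^2$. With $r_n=1+1/n$, put
$$x_{3k-2}=r_{3k-2}e_0,\qquad x_{3k-1}=r_{3k-1}e_k,\qquad x_{3k}=r_{3k}e_k\qquad(k\ge1).$$
Let $\gamma_{3k-1}=1/2$, and let all other $\gamma_n$ be zero. Define $Tx_n=(x_{n+1}-\gamma_nx_n)/(1-\gamma_n)$, and $Tx=0$ elsewhere. Then $\|Tx\|\le\|x\|$ and $F(T)=\{0\}$. The residual $\|x-Tx\|$ is small only near $0$ and at the points $x_{3k-1}$ with large $k$, and these points tend weakly to $0$. So $T$ is Bregman relatively nonexpansive. The sequence $\{x_n\}$ satisfies (1) with $\sum\gamma_n(1-\gamma_n)=\infty$, but both $0$ and $e_0$ are weak cluster points.

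We replace $T$ by mappings $T_1,\dots,T_m$, applied in an order $i_1,i_2,\dots$:
$$x_1\in C,\qquad x_{n+1}=\operatorname{proj}^g_C\big(\nabla g^*[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(T_{i_n}x_n)]\big).\tag{2}$$
We call $1,\dots,m$ *letters* and $\{(i_n,\gamma_n)\}$ the *control*. Write $\lambda_n=1-\gamma_n$. The *weights* of an interval $I$ of integers are
$$W_i(I)=\sum_{n\in I,\ i_n=i}\lambda_n,\qquad W(I)=\sum_{n\in I}\lambda_n.$$
Our basic assumption on the control is
$$\gamma_n\in[0,1],\qquad\liminf_{n\to\infty}\gamma_n>0,\qquad W_i(\mathbb N)=\infty\quad(i=1,\dots,m).\tag{3}$$

For Bregman distances, weak convergence is known for cyclic orders (Reich [4]) and for orders in which every letter returns within a bounded time (Bauschke, Borwein and Combettes [5]). Unrestricted orders are difficult even for metric projections in a Hilbert space. Amemiya and Ando [6] proved weak convergence for subspaces. It also holds for three closed convex sets with a common point, and for any finite number of sets with a common weak internal point; see Dye and Reich [7] and the related papers [8, 9]. Borodin and Kopecká [10] unified the known cases and recorded the general question as open. The counterexamples in [11–13] concern norm convergence only.

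The following notion turns out to be the only obstruction to weak convergence of (2).

**Definition 2.** A *separating pattern* is a pair of sequences of letters $\{h_k\}_{k\ge1}$, $\{j_k\}_{k\ge1}$ such that $j_k\notin\{h_k,h_{k+1}\}$ for all $k$, and every value of $\{j_k\}$ is taken infinitely often by $\{h_k\}$. The control *contains* this pattern if, for every $L\in\mathbb N$, there are consecutive adjacent finite intervals $I_1,\dots,I_{L+1}$ with
$$W_{h_k}(I_k)\ge L,\qquad W_{j_k}(I_k\cup I_{k+1})\le1/L\qquad(k=1,\dots,L).\tag{4}$$

For instance, $\{h_k\}=(1,2,3,1,2,3,\dots)$ and $j_k=h_{k+2}$ form a separating pattern. If $\gamma_n=1/2$, it is contained in the order $1,2,3,\ 1,1,2,2,3,3,\ 1,1,1,2,2,2,\dots$.

In this paper, under (3) and the assumptions on $g$ in Section 2, we prove that (2) converges weakly for every family with a common fixed point if the control contains no separating pattern (Theorem 6). Every other control satisfying (3) admits a counterexample in $\ell^2$ (Theorem 10). The case $m=1$ is the corrected form of [1, Theorem 12]. The result also covers two mappings in any order, orders with bounded return times and weights bounded below, and the theorem on three projections. Finally, we answer the question recorded in [10] in the negative, with the least possible number of sets (Corollary 13).

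Several ideas are borrowed. Comparing weak cluster points by their distance from a common fixed point goes back to work on unrestricted products [7, 10]. Slowly moving weakly null curves, and nearly lossless rotation by many projections, are familiar from [11–13]. Alternating between a hyperplane and an epigraph-like set comes from Hundal's example [11, 14].

## 2. Properties of Bregman Distances

We call $g:E\to\mathbb R$ *admissible* if it has the following properties.

- It is a Bregman function: it is continuous, strictly convex and Gâteaux differentiable, and each $D_g(x,\cdot)$ has bounded sublevel sets.
- It is strongly coercive: $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
- It is bounded, uniformly convex and uniformly smooth on bounded sets.
- Its gradient is weakly sequentially continuous.

The first three properties are the hypotheses of [1, Theorem 12]. Examples of admissible functions are $\frac12\|\cdot\|^2$ on a Hilbert space and $\frac1p\|\cdot\|^p$ on $\ell^p$, $1<p<\infty$. The definition of $D_g$ gives
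$$D_g(a,x)-D_g(p,x)=g(a)-g(p)-\langle a-p,\nabla g(x)\rangle,\tag{5}$$
$$D_g(p,y)=D_g(p,a)+D_g(a,y)+\langle a-p,\nabla g(y)-\nabla g(a)\rangle.\tag{6}$$

**Lemma 3** (see [15, 16] and [1, Section 2]). *Let $g$ be admissible, with conjugate $g^*$.*

1. *The gradient $\nabla g$ is bounded and uniformly continuous on bounded sets. It is a bijection onto $E^*$ with inverse $\nabla g^*$.*
2. *For bounded sequences, $D_g(u_n,v_n)\to0$ if and only if $\|u_n-v_n\|\to0$.*
3. *The function $D_g(\cdot,x)$ has a unique minimizer $u=\operatorname{proj}_C^gx$ on $C$, and $D_g(a,u)+D_g(u,x)\le D_g(a,x)$ for all $a\in C$.*

**Lemma 4.** *Let $g$ be admissible. Every sequence generated by (2) satisfies, for all $a\in C$,*
$$D_g(a,x_{n+1})+\gamma_nD_g(x_{n+1},x_n)+\lambda_nD_g(x_{n+1},T_{i_n}x_n)\le\gamma_nD_g(a,x_n)+\lambda_nD_g(a,T_{i_n}x_n).\tag{7}$$

*Proof.* Let $w$ be the point that is projected in (2). The function $\gamma_nD_g(\cdot,x_n)+\lambda_nD_g(\cdot,T_{i_n}x_n)$ differs from $D_g(\cdot,w)$ by a constant. Apply Lemma 3(3). ∎

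## 3. Weak Convergence Theorems for Finite Families of Bregman Relatively Nonexpansive Mappings

In this section $F_i=F(T_i)$. For a set $B$ of letters, $F_B=\bigcap_{i\in B}F_i$, with $F_\emptyset=C$.

**Lemma 5.** *Let $g$ be admissible, and let $T_1,\dots,T_m:C\to C$ be Bregman relatively nonexpansive with a common fixed point $p$. Assume (3), and let $\{x_n\}$ be generated by (2). Then:*

1. *$\{D_g(p,x_n)\}$ converges and $\{x_n\}$ is bounded.*
2. *There is a set $G\subset\mathbb N$ with $\sum_{n\notin G}\lambda_n<\infty$ such that $\|x_n-T_{i_n}x_n\|\to0$ along $G$.*
3. *There is a bounded sequence $\omega_n\ge0$, tending to zero along $G$, such that*
$$D_g(a,x_{n+1})-D_g(a,x_n)\le\lambda_n\omega_n\|a-p\|\qquad(a\in C).\tag{8}$$
*The left side of (8) is nonpositive when $a\in F_{i_n}$.*

*Proof.* Take $a=p$ in (7). Then $D_g(p,x_n)$ is nonincreasing, so $\{x_n\}$ and $\{T_{i_n}x_n\}$ are bounded. Since $\liminf\gamma_n>0$, we also obtain $\|x_{n+1}-x_n\|\to0$. Moreover, $\sum\lambda_n\alpha_n<\infty$ for $\alpha_n=D_g(x_{n+1},T_{i_n}x_n)$.

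Choose positive numbers $\varepsilon_n\to0$ with $\sum\lambda_n\alpha_n/\varepsilon_n<\infty$. Then $G=\{n:\alpha_n\le\varepsilon_n\}$ has the properties in assertion 2. Assertion 3 follows from (5), (7) and Lemma 3(1), with $\omega_n=\|\nabla g(x_n)-\nabla g(T_{i_n}x_n)\|$. ∎

**Theorem 6.** *Let $C$ be a nonempty, closed and convex subset of a reflexive Banach space $E$, and let $g$ be admissible. Let $T_1,\dots,T_m:C\to C$ be Bregman relatively nonexpansive mappings with a common fixed point. Suppose that the control satisfies (3) and contains no separating pattern. Then every sequence generated by (2) converges weakly to a common fixed point.*

*Proof.* Fix $p$ and $G$ as in Lemma 5. An *occurrence* of the letter $i$ is an index $n\in G$ with $i_n=i$. By (3), every letter has infinitely many occurrences.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Limits in $\nu$ are taken along $\mathcal U$, and "most $\nu$" means all $\nu$ in some member of $\mathcal U$. A *position* is a sequence of indices $t=(t_\nu)$, defined for most $\nu$, with $t_\nu\to\infty$. We write $s\le t$ if $s_\nu\le t_\nu$ for most $\nu$. Let $\bar x(t)$ be the weak limit of $x_{t_\nu}$.

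The weak topology is metrizable on bounded subsets of the closed span of $\{x_n\}$. Thus this weak limit and any finitely many scalar limits can be realized along one ordinary subsequence. In particular, our sequential hypotheses apply to limits along $\mathcal U$.

Call a letter $i$ *present* in $[s,t)$ if it has an occurrence in $[s_\nu,t_\nu)$ for most $\nu$. Call it *heavy* if $W_i([s_\nu,t_\nu))\to\infty$. The weight of a letter that is not present tends to zero, so heavy letters are present. We use three facts.

**(a)** If $i$ is present in $[s,t)$, then $\bar x(r)\in F_i$ for some position $r$ in $[s,t)$.

**(b)** If no letter is heavy in $[s,t)$, then $\bar x$ is constant on $[s,t]$.

**(c)** If $a\in C$ belongs to $F_i$ for every letter $i$ that is heavy in $[s,t)$, then
$$\langle a-p,\nabla g(\bar x(t))-\nabla g(\bar x(s))\rangle\ge0.$$

Fact (a) follows from Lemma 5(2) and relative nonexpansiveness. If $i$ is not heavy, the sum of $\lambda_n\omega_n$ over those $n\in[s_\nu,t_\nu)$ with $i_n=i$ tends to zero. Summing (8) with $a=x_{s_\nu}$ and using Lemma 3(2) therefore gives (b). For $a$ as in (c), the same summation gives $\lim[D_g(a,x_{t_\nu})-D_g(a,x_{s_\nu})]\le0$. Now (c) follows from (5), Lemma 5(1) and the weak continuity of $\nabla g$.

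Define a partial order on $C$ by writing $u\preceq v$ if $u=v$ or $D_g(p,u)<D_g(p,v)$.

*Claim. If $s\le t$, then $\bar x(s)\preceq\bar x(t)$.*

We argue by induction on the size of the set $A$ of letters present in $[s,t)$. If $A=\emptyset$, use (b). Otherwise, cut $[s_\nu,t_\nu)$, from the left, into shortest possible *blocks* containing an occurrence of each letter of $A$, followed by a remainder. The remainder lacks a letter of $A$, and so does a block without its last index. By the induction hypothesis and (b), $\bar x$ is nondecreasing for $\preceq$ on every block and on the remainder, endpoints included. This proves the claim if the number of blocks has a finite limit.

Suppose that the number of blocks tends to infinity. We obtain positions $s=t^0<t^1<\cdots<t$, where $[t^{k-1},t^k)$ is the $k$th block. The function $\bar x$ is nondecreasing on $\Omega=\bigcup_k[t^0,t^k]$. Let $B\subset A$ be the set of letters that are heavy in infinitely many of these blocks. After discarding finitely many blocks, we may assume that no other letter is heavy in any of them.

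*Case 1: there are positions $r^1\le r^2\le\cdots$ in $\Omega$ with $r^k\ge t^k$ and $a_k:=\bar x(r^k)\in F_B$.*

The numbers $D_g(p,a_k)$ increase to $M=\sup_{r\in\Omega}D_g(p,\bar x(r))<\infty$. By (c) and (6),
$$D_g(a_k,\bar x(r))\le M-D_g(p,a_k)\qquad(r\in\Omega,\ r\ge r^k).$$
By Lemma 3(2), $\{a_k\}$ converges in norm to some $a$, and $\sup\{\|\bar x(r)-a\|:r\in\Omega,\ r\ge r^k\}\to0$. Every letter of $A$ is present in every block, and the sets $F_i$ are closed. Hence $a\in F_A$ by (a).

Apply (c) to $a$ on $[r^k,t)$ and let $k\to\infty$. By (6),
$$D_g(p,a)+D_g(a,\bar x(t))\le D_g(p,\bar x(t)),$$
so $a\preceq\bar x(t)$. Also $\bar x(s)\preceq a$, because $\bar x(s)\preceq a_k\to a$ and $D_g(p,a_k)$ is nondecreasing. This proves the claim in Case 1.

*Case 2: after discarding finitely many more blocks, $\bar x(r)\notin F_B$ for all $r\in\Omega$.*

Here $B\ne\emptyset$. We show that the control contains a separating pattern, contrary to the hypothesis. Call an interval of integers *complete* if it contains an occurrence of every letter of $B$. For each fixed $k$, the following two statements hold.

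**(d)** The maximal number $N_\nu$ of disjoint complete subintervals of $[t^0_\nu,t^k_\nu)$ has a finite limit.

Otherwise, for each $\theta\in(0,1)$, select the $\lceil\theta N_\nu\rceil$th of these subintervals. This gives uncountably many nonoverlapping intervals of positions in $\Omega$. The nondecreasing real function $D_g(p,\bar x(\cdot))$ is constant on one of them. On that interval $\bar x$ is constant too, and its value belongs to $F_B$ by (a). This is impossible in Case 2.

**(e)** The least weight of a complete subinterval of $[t^0_\nu,t^k_\nu)$ tends to infinity.

Otherwise, (a) and (b) would again give a value of $\bar x$ in $F_B$.

Let $R_\nu$ be the largest $k$ such that there are at least $k$ blocks and every complete subinterval of $[t^0_\nu,t^k_\nu)$ has weight greater than $3k+3$. By (e), $R_\nu\to\infty$. Cut $[t^0_\nu,\infty)$ into consecutive *cells* with weights in $[R_\nu,R_\nu+1)$. If $k\le R_\nu$, three consecutive cells starting no later than $t_\nu^{k-1}$ have too little weight to contain the $k$th block. They therefore lie in $[t^0_\nu,t^k_\nu)$, and their union is incomplete.

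We now suppress $\nu$. Let $I_1$ be the first cell. Given a cell $I_{2k-1}$ starting no later than $t^{k-1}$, let $J_k$ be the longest incomplete union of consecutive cells that begins with $I_{2k-1}$. It has at least three cells. It cannot contain the $k$th block, so it lies in $[t^0,t^k)$. Write
$$J_k=I_{2k-1}\cup I_{2k}\cup I_{2k+1},$$
where $I_{2k+1}$ is its last cell and $I_{2k}$ is the part in between.

Each $I_k$ is thus defined for most $\nu$, and it has a heavy letter. Since $I_k\cup I_{k+1}$ is incomplete, some letter $j_k\in B$ is not present in it. By maximality, $J_k\cup J_{k+1}$ is complete. Hence, by (d), every block is covered by finitely many of the $I_k$. Each $I_k$ also lies within finitely many blocks. It follows that every letter of $B$ is heavy in infinitely many $I_k$.

Choose a letter $h_k$ heavy in $I_k$ in such a way that each letter of $B$ is chosen infinitely often. Then $\{h_k\},\{j_k\}$ is a separating pattern, and for each $L$ the inequalities (4) hold for most $\nu$. So Case 2 cannot occur, and the claim is proved.

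Finally, let $u$ and $v$ be weak cluster points of $\{x_n\}$. Interlacing the corresponding subsequences and applying the claim gives $u\preceq v\preceq u$. Thus $\{x_n\}$ converges weakly. Its limit lies in every $F_i$, because every letter has infinitely many occurrences. ∎

**Corollary 7.** *Let $E,C,g,T_1,\dots,T_m$ be as in Theorem 6, and assume (3). Then (2) converges weakly to a common fixed point if, for some $L_0>0$, one of the following conditions holds:*

1. *in every finite interval $I$ with $W(I)\ge L_0$, at most one letter has weight less than $1/L_0$;*
2. *for every finite interval $I$ and all letters $j<h$, the inequality $W_h(I)\ge L_0$ implies $W_j(I)\ge1/L_0$.*

*In particular, (3) alone is sufficient when $m\le2$.*

*Proof.* Suppose that the control contains a separating pattern. Under condition 1, (4) with large $L$ gives $j_{k-1}=j_k$ for all $k\ge2$. This constant letter is never a value of $\{h_k\}$, a contradiction. Under condition 2, (4) gives $j_k>h_k$ for all $k$. This is impossible when $h_k$ is the largest letter that is taken infinitely often. For $m\le2$, condition 1 holds with $L_0=2$. ∎

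Both conditions allow arbitrarily long gaps between uses of a mapping. Condition 1 also gives the theorem on three metric projections $P_i$: delete immediate repetitions, and take $T_i=2P_i-I$, $\gamma_n=1/2$ and $L_0=2$.

## 4. Necessity of the Control Condition

In Lemmas 8 and 9 we fix a separating pattern in which every value of $\{h_k\}$ is taken infinitely often. Any separating pattern has this property after finitely many terms are deleted. Let $\Sigma$ be the set of these values, and let $d=|\Sigma|$. Note that $j_k\in\Sigma$ for all $k$.

The first lemma constructs the points that will become weak cluster points.

**Lemma 8.** *There are a separable Hilbert space $H_1$ and points $q_0=0,q_1,q_2,\dots$ in $H_1$ such that $\|q_k\|\le1/4$, $q_k\rightharpoonup0$ and, for $k,l\ge1$,*
$$\langle q_k-q_{k-1},q_l\rangle>0\quad\text{whenever } l\ge k-1\text{ or }j_l\ne h_k.\tag{9}$$

*Proof.* Translates of a Gaussian in $L^2(\mathbb R)$ give unit vectors $c(t)$ with $\langle c(s),c(t)\rangle=e^{-(s-t)^2}$ and $c(t)\rightharpoonup0$ as $t\to\infty$. Put $u_0=0$ and $u_r=e^{-2/r}c(\log r)$ for $r\ge1$. Then
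$$\langle u_{r+1}-u_r,u_s\rangle>0\qquad(r\ge0,\ s\ge\max\{r,1\}).\tag{10}$$
This is clear for $s>r$. For $s=r$ it follows from $\log^2(1+1/r)<2/(r(r+1))$.

Adjoin new orthonormal vectors to the space, one for each $r\ge1$, and add a small nonzero multiple of the $r$th vector to $u_r$. Only the products in (10) with $s=r$ decrease, so (10) can be preserved. The sequence remains weakly null, and now $u_r\notin Z_{r+1}$ for $r\geq 1$, where $Z_r=\overline{\operatorname{span}}\{u_s:s\ge r\}$.

We join $u_r$ to $u_{r+1}$ by induction on $r$. Suppose that $q_0,\dots,q_K=u_r$ have been chosen so that

- (i) (9) holds for $k,l\le K$;
- (ii) $\langle q_k-q_{k-1},u_s\rangle>0$ for $1\le k\le K$ and $s\ge r$;
- (iii) $q_1,\dots,q_{K-1}$ are linearly independent modulo $Z_r$.

For $r=1$ take $K=1$. By (iii), there are vectors $q_l^*\perp Z_r$, $1\le l<K$, biorthogonal to $q_1,\dots,q_{K-1}$. For $i\in\Sigma$ put
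$$v_i=\frac{u_{r+1}-u_r}{d}+M\sum_{l=1}^{K-1}\big(1-d\,\mathbf 1_{\{j_l=i\}}\big)q_l^*.$$
Then $\sum_{i\in\Sigma}v_i=u_{r+1}-u_r$, and $\langle v_i,u_s\rangle>0$ for $s\ge r$. Fix $M$ so large that $\langle v_i,q_l\rangle>0$ whenever $1\le l<K$ and $j_l\ne i$.

Cut $h_{K+1},h_{K+2},\dots$ into finite words, each containing all letters of $\Sigma$. For the indices $k$ in the first $N$ words, put
$$q_k=q_{k-1}+\frac{v_{h_k}}{Nn_k},$$
where $n_k$ is the number of times the letter $h_k$ appears in that word. The last new point is $q_{K'}=u_{r+1}$. All new points lie within $N^{-1}\sum_i\|v_i\|$ of the segment $[u_r,u_{r+1}]$.

The vectors $v_i$ and the finitely many old increments have positive inner products with every point of this segment. So, for large $N$, the inequality in (9) holds for all $k\le K'$ and $K\le l\le K'$. The remaining new cases of (9) have $l<K<k$, and they hold by the choice of $M$. Property (ii) holds for the new increments as well.

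Finally, add small nonzero multiples of further new orthonormal vectors to the points $q_l$ with $K<l<K'$. This preserves (i) and (ii). It also gives (iii) at the next level. Indeed, in a linear relation modulo $Z_{r+1}$, the coefficients of the perturbed points vanish because of the new directions. Those of $q_1,\dots,q_{K-1}$ then vanish by (iii), and that of $q_K$ vanishes because $u_r\notin Z_{r+1}$.

We can keep the new points within $1/r$ of $[u_r,u_{r+1}]$. The resulting sequence is bounded and weakly null, and rescaling completes the proof. ∎

For every letter $i$, put
$$F_i=\overline{\operatorname{co}}\big(\{0\}\cup\{q_l:l\ge1,\ j_l\ne i\}\big).$$
By (9) and Definition 2,
$$[q_{k-1},q_k]\subset F_{h_k},\qquad\langle q_k-q_{k-1},y\rangle\ge0\quad(y\in F_{h_k}).\tag{11}$$

A *colored polygon* is a sequence of nondegenerate segments $[b_{r-1},b_r]$, each marked with a letter, called its color. The *half-space* of such a segment is $\{x:\langle x-b_r,b_r-b_{r-1}\rangle\ge0\}$. We next build a polygon that follows longer and longer initial parts of $\{q_k\}$.

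**Lemma 9.** *There are a separable Hilbert space $H\supset H_1$, with orthogonal projection $\pi$ onto $H_1$, and a colored polygon in $H$ with the following properties.*

1. *The half-space of a segment of color $i$ contains $F_i$ and all later segments of color $i$.*
2. *The norm decreases along the polygon and is always at least $2$. Moreover, $\sum\|b_r-b_{r-1}\|^2<\infty$.*
3. *The polygon consists of stages $\nu=1,2,\dots$. Stage $\nu$ is a succession of finite arcs $\Gamma_{\nu,1},\dots,\Gamma_{\nu,K_\nu},\Gamma_\nu^*$, where $K_\nu\ge\nu$. The arc $\Gamma_{\nu,k}$ has color $h_k$, and its image under $\pi$ runs along the segment from $q_{k-1}$ to $q_k$.*
4. *If $y_\nu$ belongs to stage $\nu$, then $y_\nu-\pi y_\nu\rightharpoonup0$. If $y_\nu\in\Gamma^*_\nu$, then $y_\nu\rightharpoonup0$.*

*Proof. Step 1: preliminary paths.* Adjoin orthonormal vectors $e_\nu,e'_\nu$ ($\nu\ge1$) to $H_1$. For $\nu=1,2,\dots$ in turn, we construct a finite colored path that starts at $0$. Put $\eta=\eta_\nu=2^{-\nu-2}$. Since $q_k\rightharpoonup0$, we can choose $K=K_\nu\ge\nu$ such that
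$$\sum|\langle\Delta,q_K\rangle|\le\eta,\tag{12}$$
where $\Delta$ runs over the increments of all segments of the earlier paths.

The *outward part* of the path follows $[q_{k-1},q_k]$ with color $h_k$, for $k=1,\dots,K$. Subdivide it so that the squared lengths of its segments sum to at most $\eta$.

The *return part* begins with a segment, of any color in $\Sigma$, from $q_K$ to $u=q_K+\eta e_\nu$. It continues to $\|u\|e'_\nu$ along a zigzag, which we now define.

By Mazur's lemma, some convex combination $z$ of the points $q_l$, $l\ge K$, has norm at most $\eta$. The vector $z-q_K$ is a nonnegative combination of increments $q_k-q_{k-1}$. Group these increments by color and subtract $z$ from one group. By (11), this gives vectors $S_i\in H_1$, $i\in\Sigma$, with
$$\sum_iS_i=-q_K,\qquad\langle S_i,y\rangle\ge-\eta\quad(y\in F_i).$$
The vectors
$$w_i=S_i+q_K/d-\eta^{-1}\langle S_i+q_K/d,\ q_K\rangle e_\nu$$
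sum to zero and are orthogonal to $u$ and $e'_\nu$.

In the quarter circle with center $0$ from $u$ to $\|u\|e'_\nu$, inscribe a polygon $c_0,\dots,c_M$ with $\sum\|c_r-c_{r-1}\|^2\le\eta$. Write $c_r-c_{r-1}=-\beta_ru+\beta'_re'_\nu$, so that $\beta_r\ge0$ and $\sum\beta_r=1$. Put
$$v_{r,i}=(c_r-c_{r-1})/d+\beta_rw_i.$$
Replace the $r$th chord by $N$ rounds, each consisting of one segment of color $i$ and increment $v_{r,i}/N$ for every $i\in\Sigma$. These segments lie within $O(1/N)$ of the chord. Furthermore,

- $\langle v_{r,i},y\rangle=\beta_r\langle S_i,y\rangle\ge-\beta_r\eta$ for $y\in F_i$;
- $|\langle v_{r,i},y\rangle|\le\|c_r-c_{r-1}\|^2/(2d)$ for $y$ on the $r$th chord;
- $\langle v_{r,i},y\rangle\ge0$ for $y$ on a later chord.

Consider a zigzag segment $[a,a']$ with increment $v_{r,i}/N$. If $y$ lies in $F_i$, or on this zigzag from $a'$ onward, then
$$\langle a'-a,a'-y\rangle\le N^{-1}\big(\|c_r-c_{r-1}\|^2/d+\beta_r\eta+O(1/N)\big).\tag{13}$$
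Choose $N$ so large that these bounds sum to at most $(d+2)\eta$. Require also that the zigzag lie within $\eta/(1+\ell)$ of the chords, where $\ell$ is the total length of all segments constructed before the zigzag. All preliminary paths then lie in the unit ball.

*Step 2: defects.* The *defect* of a segment $[a,a']$ of color $i$, with increment $\Delta=a'-a$, is
$$\varepsilon=\sup_{y\in Y}\langle\Delta,a'-y\rangle\ge0.$$
Here $Y$ is the convex hull of $a'$, the set $F_i$, and all later segments of color $i$ in this or a later path. Put $\varepsilon^0=\langle\Delta,a'\rangle\geq 0$ for outward segments and $\varepsilon^0=0$ for return segments. We show that
$$\varepsilon\le\varepsilon^0+\varepsilon^1,\qquad\text{where }\varepsilon^1\ge0\text{ and }\sum_{\text{all segments}}\varepsilon^1<\infty.\tag{14}$$

Later outward segments of color $i$ lie in $F_i$. First ignore the return parts that begin after the given segment. Then the defect of an outward segment is $\varepsilon^0$, by (11). The first return segment of path $\nu$ has defect at most $2\eta_\nu$. By (13), the defects of its zigzag sum to at most $(d+2)\eta_\nu$.

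Now let the segment precede the return part of path $\nu$, and let $y$ lie on that return part. Since $\Delta\perp e_\nu,e'_\nu$, we have
$$\langle\Delta,a'-y\rangle\le\langle\Delta,a'\rangle+\max\{0,-\langle\Delta,q_{K_\nu}\rangle\}+\|\Delta\|\eta_\nu/(1+\ell).$$
The first term on the right is already accounted for, because $0\in F_i$. By (9) and (12), the other two terms sum to at most $2\eta_\nu$ over all such segments. Summing over $\nu$ proves (14).

For an outward segment, $2\varepsilon^0=\|a'\|^2-\|a\|^2+\|\Delta\|^2$ and $\varepsilon^0\le\|\Delta\|$. Hence (14) gives
$$\sum_{\text{path }\nu}(2\varepsilon+\varepsilon^2)\le\|q_{K_\nu}\|^2+\kappa_\nu,\qquad\text{where }\kappa_\nu\ge0\text{ and }\sum_\nu\kappa_\nu<\infty.\tag{15}$$

*Step 3: removing the defects.* We adjoin further orthonormal vectors as they are needed. Suppose that we are at a point $a+y$ with $0\ne y\perp a$. To *turn* $y$, take a new unit vector $f'$, keep $a$ fixed, and project the other component successively onto the rays through
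$$\cos\phi\,\frac y{\|y\|}+\sin\phi\,f',\qquad\phi=\frac{\pi}{2M},\frac{2\pi}{2M},\dots,\frac\pi2.$$
The turn ends at $a+\|y\|\cos^M(\pi/(2M))f'$, so its loss of squared norm can be made arbitrarily small. The half-space of the segment that ends at angle $\phi$ is
$$\{x:\langle x,\ -\sin\phi\,y/\|y\|+\cos\phi\,f'\rangle\ge0\}.$$
It contains the rest of the turn, and every $x$ with $x\perp y$ and $\langle x,f'\rangle\ge0$.

Start at $s_0f$, where $f$ is a new unit vector, and process the preliminary segments in order. Suppose that the current point is $a+sf$ and that the next segment is $[a,a']$, with defect $\varepsilon$. Move to
$$a'+s'f,\qquad s'=(s^2-2\varepsilon-\varepsilon^2)^{1/2},\tag{16}$$
and then turn $s'f$. Give all these segments the color of $[a,a']$. After the last segment of path $\nu$ and its turn, the point has the form $\|u\|e'_\nu+sf$. Turn this whole vector, keeping the last color. This closing turn ends stage $\nu$ at a multiple of a new unit vector, and the next path can be processed.

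Arrange that all turns together lose at most $1$ in squared norm. Apart from these losses, the closing turn of stage $\nu$ increases $s^2$ by $\|u\|^2\ge\|q_{K_\nu}\|^2$. By (15), we always have $s^2\ge s_0^2-2-\sum\kappa_\nu$. For large $s_0$, the construction is therefore well defined with $s\ge2$ throughout.

We check assertion 1. For a turn of $y$, all subsequent points and all points of $H_1$ are orthogonal to $y$ and have nonnegative $f'$-coordinate. So the assertion holds for the segments of turns.

For a move (16), the inequality $s'\ge1$ gives $s\ge s'+\varepsilon/s'$, that is, $(s-s')s'\ge\varepsilon$. The turn that follows the move keeps $a'$ fixed and decreases the $f$-coordinate, so it lies in the half-space of the move. Any other later point $x$ of the same color $i$, and any $x\in F_i$, has $f$-coordinate zero. Its component in the space of Step 1 belongs to $Y$. Thus
$$\langle x-a'-s'f,\ \Delta-(s-s')f\rangle\ge-\varepsilon+(s-s')s'\ge0.$$
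This proves assertion 1.

Since every half-space contains $0$, the norm decreases along each segment, and $\|b_r-b_{r-1}\|^2\le\|b_{r-1}\|^2-\|b_r\|^2$. Together with $s\ge2$, this gives assertion 2.

Let $\Gamma_{\nu,k}$ be the part of stage $\nu$ produced from $[q_{k-1},q_k]$, and let $\Gamma^*_\nu$ be the rest of the stage. Assertion 3 is then clear. Each adjoined coordinate is used in at most two stages, and $\pi\Gamma_\nu^*$ lies within $\eta_\nu$ of $[0,q_{K_\nu}]$. This gives assertion 4. ∎

**Theorem 10.** *Suppose that a control satisfies (3) and contains a separating pattern. Let $E=C=\ell^2$ and $g=\frac12\|\cdot\|^2$. Then there are Bregman relatively nonexpansive mappings $T_1,\dots,T_m$ with a common fixed point, and a starting point, for which (2) does not converge weakly.*

*Proof.* Indices with $\lambda_n=0$ do not move the iterate, so we delete them. Delete also at least one initial term of the pattern, and enough terms for Lemma 9 to apply. The intervals in (4) can now be chosen with $\min I_1>L$. We work in the space $H\cong\ell^2$ of Lemma 9 and discard finitely many stages, so that $\sum\|b_r-b_{r-1}\|^2\le1/32$.

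We first schedule a motion $\{y_n\}$ along the polygon. For stage $\nu$, choose intervals as in (4) with $L$ larger than $2^\nu K_\nu$, than twice the number of segments of the stage, and than all indices used before. To the segments of $\Gamma_{\nu,k}$ assign successive sets of indices $n\in I_k$ with $i_n=h_k$, each set having weight in $[1,2)$. After $I_{K_\nu}$, assign such sets to the segments of $\Gamma_\nu^*$ according to their colors. This is possible by (3).

Let $y_1$ be the first vertex and put $y_{n+1}=y_n+\lambda_n\delta_n$. Here $\delta_n=\Delta/w$ if $n$ belongs to a set of weight $w$ assigned to a segment with increment $\Delta$, and $\delta_n=0$ otherwise. Then $\{y_n\}$ visits every vertex, $\|\delta_n\|^2\le1/32$, and $\sum\lambda_n\|\delta_n\|^2\le1/32$.

Call $n$ *exceptional* if, in some stage $\nu$, it lies in an interval $I_k$ with $k\le K_\nu$ and $i_n\in\{j_{k-1},j_k\}$, where $j_0=j_1$. At such an index $\delta_n=0$. The exceptional indices have total weight at most $\sum2^{-\nu}\le1$. If $n\in I_k$, $k\le K_\nu$, is not exceptional, then
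$$\pi y_n\in[q_{k-1},q_k]\subset F_{i_n}.\tag{17}$$
For all large $n$ outside these intervals, $y_n$ lies on one of the arcs $\Gamma_\nu^*$.

Put $\rho_n=1/4$ for exceptional $n$, and $\rho_n=4\|\delta_n\|^2+2^{-n-3}$ otherwise. Then $0<\rho_n\le1/4$, and $\tau_n=1+\sum_{k\ge n}\lambda_k\rho_k$ satisfies $2\ge\tau_n\downarrow1$. Define
$$x_n=\tau_ny_n,\qquad z_n=(x_{n+1}-x_n)/\lambda_n=\tau_{n+1}\delta_n-\rho_ny_n.$$
The norms $\|x_n\|$ strictly decrease and exceed $2$. So the points $x_n$ are distinct and lie outside every $F_i$. Let
$$T_ix=\begin{cases}x_n+z_n,&\text{if }x=x_n\text{ and }i_n=i,\\ P_{F_i}x,&\text{otherwise,}\end{cases}$$
where $P_{F_i}$ is the metric projection. Then $\{x_n\}$ satisfies (2).

Let $a\in F_{i_n}$. Since $a/\tau_n\in F_{i_n}$, Lemma 9(1) gives $\langle\delta_n,a-x_n\rangle\ge0$. Using $\|a\|\le1$ and $\|y_n\|\ge2$, we obtain
$$2\langle z_n,a-x_n\rangle\ge\rho_n\|y_n\|^2\ge8\|\delta_n\|^2+2\rho_n^2\|y_n\|^2\ge\|z_n\|^2.$$
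Thus $\|T_{i_n}x_n-a\|\le\|x_n-a\|$. Also $\langle\delta_n,y_n\rangle\le0$, and therefore $\|z_n\|\ge2\rho_n>0$. Hence $T_i$ is quasi-nonexpansive and $F(T_i)=F_i\ni0$.

Suppose that $v_r\rightharpoonup v$ and $\|v_r-T_iv_r\|\to0$. If $T_iv_r=P_{F_i}v_r$ infinitely often, then $v\in F_i$. Otherwise, for large $r$, we have $v_r=x_{n_r}$ with $i_{n_r}=i$. Since $\rho_{n_r}\to0$, the indices $n_r$ tend to infinity and are eventually not exceptional. Now (17) and Lemma 9(4) give $v\in F_i$. So every $T_i$ is Bregman relatively nonexpansive.

By Lemma 9(3) and (4), both $0$ and $q_1\ne0$ are weak cluster points of $\{x_n\}$. ∎

## 5. Applications (Zeros of Maximal Monotone Operators and Products of Projections)

For a maximal monotone operator $A:E\to2^{E^*}$ and $r>0$, let $\operatorname{Res}^g_{rA}=(\nabla g+rA)^{-1}\nabla g$. Theorem 6 gives the following version of [1, Theorem 14] for several operators.

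**Theorem 11.** *Let $E$ be reflexive and $g$ admissible. Let $A_1,\dots,A_m$ be maximal monotone operators with a common zero, and let $r>0$. Suppose that the control satisfies (3) and contains no separating pattern, the latter being automatic for $m\le2$. Then every sequence*
$$x_{n+1}=\nabla g^*\big[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(\operatorname{Res}^g_{rA_{i_n}}x_n)\big]$$
*converges weakly to a common zero.*

*Proof.* Each resolvent is a Bregman relatively nonexpansive self-mapping of $E$ with fixed point set $A_i^{-1}0$; see the proof of [1, Theorem 14]. Apply Theorem 6 with $C=E$. ∎

The mappings in Theorem 10 need not be continuous. If we are free to choose the order, the counterexample can be built from resolvents.

**Theorem 12.** *Let $\{\gamma_n\}\subset[0,1]$ satisfy $\sum(1-\gamma_n)=\infty$. There are maximal monotone operators $A_1,A_2,A_3$ on $\ell^2$ with a common zero, an order with $W_i(\mathbb N)=\infty$ for $i=1,2,3$, and a starting point such that*
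$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)(I+A_{i_n})^{-1}x_n\tag{18}$$
*does not converge weakly.*

*Proof.* Apply Lemma 9 to the pattern $\{h_k\}=(1,2,3,1,2,3,\dots)$, $j_k=h_{k+2}$. Let $R$ be the diameter of the polygon, let $u_r$ be the unit vector in the direction of $b_r-b_{r-1}$, and put $\delta=\|q_1\|/3$.

We choose positive numbers $\varepsilon_r$ and consecutive intervals $J_1,J_2,\dots$ partitioning $\mathbb N$ by induction. Given $\varepsilon_r$, take $J_r$ of weight at least $1$ and so long that
$$\sigma_r:=\|b_r-b_{r-1}\|\prod_{n\in J_r}\Big(1-\frac{\lambda_n\varepsilon_r^2}{1+\varepsilon_r^2}\Big)\le2^{-r}\delta.$$
Since $\sigma_r>0$, we can require of all later choices that
$$\varepsilon_lR\le\frac{\varepsilon_r\sigma_r}{1+\varepsilon_r^2}\qquad(l>r).\tag{19}$$
For $n\in J_r$, let $i_n$ be the color of $[b_{r-1},b_r]$. Every letter then has infinite weight.

In $H\oplus\mathbb R$ consider the half-spaces
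$$G_r=\{(x,t):t\ge\varepsilon_r\langle b_r-x,u_r\rangle\}.$$
Let $C_i$ be the intersection of the sets $G_r$ that belong to segments of color $i$. By Lemma 9(1), $(0,0)\in C_i$. Let $T_ix$ be the first component of $P_{C_i}(x,0)$. Metric projections are firmly nonexpansive, so
$$\langle T_ix-T_iy,x-y\rangle\ge\|P_{C_i}(x,0)-P_{C_i}(y,0)\|^2\ge\|T_ix-T_iy\|^2.$$
By Minty's theorem [17], a firmly nonexpansive mapping defined on all of $H$ is the resolvent of a maximal monotone operator. Thus $T_i=(I+A_i)^{-1}$, and $0\in A_i0$.

For $\sigma_r\le\sigma\le\|b_r-b_{r-1}\|$, the projection of $(b_r-\sigma u_r,0)$ onto $G_r$ is
$$\Big(b_r-\frac{\sigma}{1+\varepsilon_r^2}u_r,\ \frac{\varepsilon_r\sigma}{1+\varepsilon_r^2}\Big).$$
This point belongs to every earlier $G_l$ of the same color, by Lemma 9(1). It belongs to every later $G_l$, by (19). It is therefore also the projection onto the corresponding set $C_i$.

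Consequently, the steps (18) with $n\in J_r$ take $b_{r-1}$ to $b_r-\sigma_ru_r$. These steps are nonexpansive. So the sequence starting at $x_1=b_0$ is within $\sigma_1+\dots+\sigma_r\le\delta$ of $b_r$ after the steps in $J_r$. By Lemma 9(3), $\langle b_r,q_1\rangle$ equals each of $0$ and $\|q_1\|^2$ infinitely often. Hence $\langle x_n,q_1\rangle$ does not converge. ∎

**Corollary 13.** *There are closed convex sets $C_1,C_2,C_3,C_4\subset\ell^2$ containing $0$, with $C_4$ a hyperplane, a sequence $\{k_n\}$ taking each of the values $1,2,3,4$ infinitely often, and a point $x$ such that $P_{C_{k_n}}\cdots P_{C_{k_1}}x$ does not converge weakly.*

*Proof.* Take $\gamma_n=0$ in the preceding construction, and put $C_4=H\times\{0\}$. Then $(x_{n+1},0)=P_{C_4}P_{C_{i_n}}(x_n,0)$ in $H\oplus\mathbb R\cong\ell^2$. ∎

By [7], or by Corollary 7, the number four cannot be lowered.
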